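\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\allowdisplaybreaks

\begin{document}
\title{Market Drop-out and Kingman's Coalescent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the market empties in the liquidation games with market drop-out of Fu, Hager and Horst, for constant instantaneous impact $\eta$, permanent impact $\kappa$ and risk aversion $\lambda$. We show that the equilibrium drop-out times are explicit up to a time change. For $N$ sellers with i.i.d.\ positions, time measured in units of $N\eta/\kappa$, and a horizon of at least this order, any two of the following statements imply the third: $N\sqrt{\lambda\eta}/\kappa\to\infty$; the law of the positions lies in the Gumbel domain of attraction; the number of active players converges to the block-counting process of Kingman's coalescent. When they hold, the players' shares of the remaining inventory converge in law, at each fixed time $t$ before the deadline, to the block frequencies of the coalescent, and the expected Herfindahl index converges to $1-e^{-t}$. In the mean-field game of sellers whose positions have extreme value index $\gamma<1$, the active fraction at a late time $t$ is asymptotic to $(2-2\gamma)\eta/(\kappa t)$ if $\lambda>0$ and, far from the deadline, to $(2-\gamma)\eta/(\kappa t)$ if $\lambda=0$. Either law characterizes the domain of attraction.
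\end{abstract}

\section{Introduction}

The liquidation model of Almgren and Chriss \cite{AC} has been extended to competing traders by many authors. Finite player games with permanent impact were solved by Carlin et al.\ \cite{CLV} and Schied and Zhang \cite{SZ}, and mean-field games (MFGs) by Cardaliaguet and Lehalle \cite{CL} and Fu et al.\ \cite{FGHP}. In these models everybody remains in the market until the deadline.

Fu, Hager and Horst \cite{FHH} require instead that a player leave once her position is closed. Building on the analysis of exhaustion times in resource extraction by Graewe et al.\ \cite{GHS}, they characterize the equilibrium by a non-linear integral equation with an endogenous terminal condition. They prove existence and uniqueness results, and the convergence of the aggregate trading rate as $N\to\infty$ with coefficients and horizon fixed. The sequel \cite{FHH2} adds entry times. In both papers the drop-out times are given implicitly in terms of the unknown aggregate rate.

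With drop-out, the number of market participants is an equilibrium quantity. We ask how many traders are left at time $t$, and how the remaining inventory is divided among them. To our knowledge this has not been studied. We work with constant coefficients, and our limit theorems concern markets of sellers.

Our starting point is an exact identity, valid with buyers and sellers and for finitely or infinitely many players. When read on a suitable clock, a player's drop-out time is an explicit integral of the initial distribution. The equilibrium enters only through the clock. For risk-averse players we bound the difference between this clock and calendar time.

We then draw the positions of $N$ sellers independently from a law $\nu$ and follow the game up to times of order $N\eta/\kappa$. Only finitely many players are left at such times, so the mean-field limit does not describe them. Suppose that $N\sqrt{\lambda\eta}/\kappa\to\infty$, as is the case for fixed positive coefficients, and that $\nu$ lies in the Gumbel domain of attraction, as the exponential, gamma and log-normal laws do. Then the periods with exactly $k$ active players become independent and exponentially distributed with rates $\binom k2$. These are the holding times of the coalescent of Kingman \cite{K}, the basic genealogical model of population genetics. The limit is thus a Markov chain that depends on neither $\nu$ nor $\lambda$, although the players have perfect foresight and nothing random happens after time zero. Each of the two hypotheses is necessary given the other. We also identify the limiting inventory shares, and the limits of the drop-out times in all other domains of attraction.

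In the MFG we prove that the active fraction decays like $1/t$, with a constant determined by the extreme value index $\gamma<1$ of the positions. The constant is the same for all $\lambda>0$. Unless $\gamma=0$ it jumps at $\lambda=0$, where the clock no longer runs at calendar speed.

On the new clock the game is related to the simplified Lifshitz--Slyozov coarsening model of Carr and Penrose \cite{CP}. That regular variation selects the long-time behavior of such models goes back to \cite{CP} and to Niethammer and Pego \cite{NP}. Our Lemma \ref{lem:evt} is a version of this principle, proved with standard extreme value theory \cite{dHF}. Lazar and Pemantle \cite{LP} found a different deterministic coarsening system that preserves uniform distributions on simplices, in their case with a binomial number of survivors. The contribution of the present paper is the reduction of the game to such a system, the control of the clock, and the resulting limit theorems.

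Section \ref{sec:model} recalls the model and introduces the limit processes. The drop-out equation is derived in Section \ref{sec:equation}, and the limit theorems are proved in Section \ref{sec:analysis}. Section \ref{sec:examples} contains examples and Section \ref{sec:conclusion} an outlook.

{\sl Notation.} We write $y_+=\max\{y,0\}$ and $s\wedge t=\min\{s,t\}$. A dot denotes a time derivative. Differential equations and inequalities for absolutely continuous functions hold almost everywhere.

\section{The Model}\label{sec:model}

\subsection{Liquidation games with market drop-out}

A player with initial position $x\ne0$ chooses a trading rate $\xi\in L^2([0,T])$ and holds $X_t=x-\int_0^t\xi_s\,ds$. She is a seller if $x>0$ and a buyer if $x<0$. The rate is admissible if there is a drop-out time $\tau\in(0,T]$ such that $X\neq0$ on $[0,\tau)$ and $X=0$ on $[\tau,T]$. The player is \emph{active} at time $t$ if $t<\tau$. She minimizes
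\[
 J=\int_0^T\Big(\frac12\eta\,\xi_t^2+\kappa\,\mu_tX_t+\frac12\lambda X_t^2\Big)\,dt .
\]
In the $N$-player game $\mu=\frac1N\sum_j\xi^j$ includes her own rate, $\nu_0$ is the empirical distribution of the initial positions, and we set $\delta=1/N$. In the MFG she takes $\mu$ as given, the initial positions have distribution $\nu_0$, and we set $\delta=0$. In equilibrium $\mu$ is the $\nu_0$-average of the optimal rates.

\begin{ass}\label{ass:model}
The coefficients $\eta,\kappa>0$ and $\lambda\ge0$ are constant. The distribution $\nu_0$ has no atom at zero, a finite first absolute moment and a positive mean.
\end{ass}

This assumption is in force throughout. We put
\[
 \omega=\kappa/\eta,\qquad \rho=\sqrt{\lambda/\eta}.
\]
The following is taken from \cite[Lemma 2.8, Proposition 3.5 and Theorem 3.6]{FHH}. Equation \eqref{eq:EL} is the forward-backward system of that paper with the adjoint variable $Y=\eta\xi+\delta\kappa X$ eliminated.

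\begin{proposition}[Fu, Hager and Horst]\label{prop:FHH}
There are admissible strategies $\xi^x$, with portfolios $X^x$ and drop-out times $\tau(x)$, such that $\mu=\int\xi^x\,\nu_0(dx)$ is continuous and strictly positive on $[0,T]$. Each $\xi^x$ is absolutely continuous on $[0,T]$, satisfies $\|\xi^x\|_\infty+\|\dot\xi^x\|_\infty\le C(1+|x|)$, and solves
\begin{equation}\label{eq:EL}
 \dot\xi^x_t=-\rho^2X^x_t-\omega\mu_t+\omega\delta\,\xi^x_t,\qquad t<\tau(x).
\end{equation}
\end{proposition}

We call this family \emph{the equilibrium}. In the MFG it is the only equilibrium whose aggregate rate is continuous and non-zero at $T$ \cite[Theorem 4.1]{FHH}.

\begin{remark}
For the $N$-player game, the Nash property is proved in \cite{FHH} when $\eta>\kappa/N$ and $\lambda\ge\kappa/N$. For constant $\kappa$ these conditions are not needed, because the own-impact cost $\delta\kappa\int\xi X\,dt=\delta\kappa x^2/2$ is constant. If player $i$ deviates to $\tilde X^i=X^i+D^i$, then by \eqref{eq:EL} and integration by parts her cost increases by
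\[
 \frac12\int_0^T\big(\eta(\dot D^i_t)^2+\lambda (D^i_t)^2\big)\,dt+\kappa\int_{\tau(x_i)}^T\mu_t\tilde X^i_t\,dt .
\]
The last term is non-negative because only sellers leave early (see Theorem \ref{thm:clock}, whose proof uses only Proposition \ref{prop:FHH}). Uniqueness follows by the usual monotonicity argument \cite{LL}. If $\tilde X$ is a second equilibrium, the cost increases from all unilateral deviations between the two profiles add up to $\delta\kappa\sum_{i\ne j}\int D^i\dot D^j\,dt=0$, so every $D^i$ vanishes.
\end{remark}

\subsection{Extreme values and the coalescent}\label{sec:limits}

For a probability measure $\nu$ on $(0,\infty)$ let $U(n)=\inf\{y:\nu((y,\infty))\le1/n\}$ for real $n>1$. Put $\psi_\gamma(u)=(u^\gamma-1)/\gamma$, with $\psi_0=\log$. The measure lies in the max-domain of attraction with index $\gamma\in\bR$, written $\nu\in\cD(\gamma)$, if for some positive function $A$
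\begin{equation}\label{eq:doa}
 \lim_{n\to\infty}\frac{U(nu)-U(n)}{A(n)}=\psi_\gamma(u),\qquad u>0 .
\end{equation}
The Gumbel domain is $\cD(0)$. Pareto tails $y^{-p}$ give $\gamma=1/p$, and the uniform law gives $\gamma=-1$.

We use the following standard consequences of \eqref{eq:doa}; see \cite[Chapter 1 and Appendix B]{dHF}. The convergence is locally uniform. The function $A$ is regularly varying with index $\gamma$, and so is $U$ if $\gamma>0$. For each $\gamma'>\gamma_+$ there is a constant $C$ such that
\begin{equation}\label{eq:potter}
 U(nu)-U(n)\le CA(n)u^{\gamma'}\qquad\text{for all $u\ge1$ and all large $n$.}
\end{equation}
In particular, $\nu$ has a finite mean if $\gamma<1$.

Let $\Gamma_1<\Gamma_2<\dots$ be the arrival times of a unit rate Poisson process. We define
\begin{equation}\label{eq:limit}
 z_k=\psi_\gamma(1/\Gamma_k),\qquad W_k=\sum_{j=1}^kj(z_j-z_{j+1}),\qquad
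 \Delta_k=\frac2k\log\frac{W_k}{W_{k-1}},\qquad S_k=\sum_{j\ge k}\Delta_j ,
\end{equation}
the last two for $k\ge2$. The series converge almost surely, as the proof of Theorem \ref{thm:domain} will show. With $S_1=\infty$, let
\[
 K^\gamma_t=\#\{k\ge1:S_k>t\},\qquad t>0 .
\]

Kingman's coalescent \cite{K} starts from infinitely many blocks, and each pair of blocks merges at rate one. The periods with exactly $k\geq2$ blocks are independent and exponential with rates $\binom k2$. Given that there are $k$ blocks at time $t$, the ranked block frequencies are distributed as the ranked coordinates of a uniform point of the simplex $\{p\in[0,1]^k:\sum_jp_j=1\}$.

\begin{lemma}\label{lem:kingman}
The process $K^0$ is the block-counting process of Kingman's coalescent.
\end{lemma}

\begin{proof}
It is classical that the variables $j\log(\Gamma_{j+1}/\Gamma_j)$, $j\ge1$, are independent standard exponentials. For $\gamma=0$ they are the increments of $(W_k)$, so the $W_k$ are again unit rate Poisson arrival times. The same fact applied to $(W_k)$ shows that the variables $\binom k2\Delta_k=(k-1)\log(W_k/W_{k-1})$, $k\ge2$, are independent standard exponentials.
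\end{proof}

\subsection{Heuristics}

The following picture explains the rates $\binom k2$. It is not used in the proofs. Measure time in units of $N\eta/\kappa$ and suppose that $k$ strongly risk-averse sellers are active. Their holdings all decay at nearly the same fast rate, while their shares $p_1,\dots,p_k$ of the remaining inventory move slowly, approximately according to
\[
 \dot p_j=\frac k2\Big(p_j-\frac1k\Big).
\]
Up to a time change, this is a finite version of the model in \cite{CP}. The flow dilates a simplex of dimension $k-1$ at rate $k/2$. A uniform point therefore stays inside for a time $t$ with probability $e^{-k(k-1)t/2}$. It leaves through a uniform point of a face, and the argument restarts with $k-1$ players.

\section{The drop-out equation}\label{sec:equation}

In this section we treat the $N$-player game and the MFG together, and buyers are allowed.

\subsection{Drop-out times}

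We introduce two functions that depend only on the initial distribution:
\[
 \Phi(y)=\int_{(-\infty,0)\cup(y,\infty)}(x-y)\,\nu_0(dx),\qquad \sigma(y)=2\int_0^y\frac{dz}{\Phi(z)},\qquad y\ge0 .
\]
The function $\Phi$ is non-increasing and Lipschitz, and $\Phi(0)>0$. Let $y^*\in(0,\infty]$ be its first zero. Then $\sigma$ is an increasing bijection from $[0,y^*)$ to $[0,\infty)$. We set $\sigma=\infty$ on $[y^*,\infty)$.

Let $a=\omega\delta/2$ and $r=\sqrt{\rho^2+a^2}$, and put
\[
 h_t=e^{-at}\,\frac{\sinh(rt)}r,\qquad c_t=a+r\coth(rt),
\]
with $h_t=t$ and $c_t=1/t$ if $r=0$. From the equilibrium we define
\[
 q_t=\nu_0\{x:\tau(x)>t\},\qquad m_t=\int X^x_t\,\nu_0(dx)=\int_t^T\mu_s\,ds,\qquad w_t=\frac{m_t}{\mu_t},
\]
and
\begin{equation}\label{eq:clock}
 f_t=\omega\int_0^th_s\mu_s\,ds,\qquad \Lambda_t=\int_0^t\frac{2\,ds}{1+c_sw_s}.
\end{equation}
The function $f$ is the drop-out threshold of \cite{FHH}. We call $\Lambda$ the \emph{clock}.

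\begin{theorem}\label{thm:clock}
For every $t\in[0,T)$,
\begin{equation}\label{eq:dropout}
 \sigma(f_t)=\omega\Lambda_t .
\end{equation}
All buyers are active at time $t$. A seller with initial position $x$ is active if and only if $x>f_t$, that is, if and only if $\sigma(x)>\omega\Lambda_t$. In particular, $\sigma(x)=\omega\Lambda_{\tau(x)}$ whenever $\tau(x)<T$.
\end{theorem}

\begin{proof}
We have $\ddot h+2a\dot h=\rho^2h$, $h_0=0$, $\dot h_0=1$ and $\dot h+2ah=ch$. By \eqref{eq:EL}, the function $h\xi^x+(\dot h+2ah)X^x$ has derivative $-\omega h\mu$ before $\tau(x)$, and it starts at $x$. Hence
\begin{equation}\label{eq:first}
 h_t\big(\xi^x_t+c_tX^x_t\big)=x-f_t,\qquad 0<t\le\tau(x).
\end{equation}
If $\tau(x)<T$, then $X^x$ and the continuous function $\xi^x$ both vanish at $\tau(x)$, so $x=f_{\tau(x)}>0$. If $x>0$ and $\tau(x)=T$, then $\xi^x_T\ge0$, so $x\ge f_T$. Since $f$ is strictly increasing, the players active at $t<T$ are exactly those with $x<0$ or $x>f_t$.

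Integrating \eqref{eq:first} over the active players gives
\begin{equation}\label{eq:aggregate}
 h_t(\mu_t+c_tm_t)=\Phi(f_t),\qquad 0<t<T .
\end{equation}
Thus $\Phi(f_t)>0$ and $\dot f_t=\omega h_t\mu_t=\omega\Phi(f_t)/(1+c_tw_t)$. Integration yields \eqref{eq:dropout}.
\end{proof}

\subsection{A priori estimates}

Let $G(t)=\rho\coth(\rho t)$, with $G(t)=1/t$ if $\rho=0$.

\begin{lemma}\label{lem:estimates}
Let $0<t<T$.
\begin{itemize}
\item[i)] The function $w$ is absolutely continuous and solves
\begin{equation}\label{eq:riccati}
 \dot w=-1+\omega(q-\delta)w+\rho^2w^2,\qquad w_T=0 .
\end{equation}
Moreover, $G(T-t)\le1/w_t\le G(T-t)+\omega(q_t-\delta)$.
\item[ii)] If $\lambda>0$, then
\begin{equation}\label{eq:clockbound}
 -\frac{1+\omega\delta t}{2\rho}\;\le\;\Lambda_t-t\;\le\;\frac1{2\rho}+\int_0^t\Big(1\wedge\frac{\omega q_s}{2\rho}\Big)\,ds .
\end{equation}
\item[iii)] If $\lambda>0$ and all players are sellers, then
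\[
 \int\Big|\frac{X^x_t}{m_t}-\frac{(x-f_t)_+}{\Phi(f_t)}\Big|\,\nu_0(dx)\le2e^{-2\rho(T-t)}+\frac{\omega q_t}{\rho}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
i) Integrating \eqref{eq:EL} over the active players gives $\dot\mu=-\rho^2m-\omega(q-\delta)\mu$. Together with $\dot m=-\mu$ this is \eqref{eq:riccati}. Since $\mu>0$, some player is active at each time before $T$, so $q\ge\delta$ there. Put $b=\omega(q_t-\delta)$. As $q$ is non-increasing,
\[
 -1+\rho^2w^2\le\dot w\le-1+bw+\rho^2w^2\qquad\text{on }[t,T].
\]
The function $y_s=1/G(T-s)$ solves $\dot y=-1+\rho^2y^2$. The function $y_s=1/(G(T-s)+b)$ satisfies
\[
 \dot y=-(1-by)^2+\rho^2y^2\ge-1+by+\rho^2y^2 .
\]
Both vanish at $T$, and comparison backwards in time gives the two bounds.

ii) Put $v=1/w$, so that $\dot\Lambda-1=(v-c)/(v+c)$. The map $u\mapsto u\coth u$ is increasing and $1$-Lipschitz on $(0,\infty)$, and $\rho\le r\le\rho+a$. Hence $G(t)\le c_t\le G(t)+\omega\delta$. Since $v\ge\rho$,
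\[
 1-\dot\Lambda_t\le\frac{G(t)-\rho+\omega\delta}{G(t)+\rho}\le e^{-2\rho t}+\frac{\omega\delta}{2\rho}.
\]
In the other direction, $c\ge r-a$, $c\ge\rho$ and i) give
\begin{equation}\label{eq:alpha}
 \dot\Lambda_t-1\le\alpha_t:=\frac{v_t-r+a}{v_t+c_t}\le\frac{G(T-t)-\rho+\omega q_t}{G(T-t)+\rho}\le e^{-2\rho(T-t)}+\frac{\omega q_t}{2\rho}.
\end{equation}
Also $\dot\Lambda-1\le1$. Integrating these bounds proves \eqref{eq:clockbound}.

iii) Let $D^x=\xi^x-(r-a)X^x$. By \eqref{eq:EL}, $\dot D^x=(r+a)D^x-\omega\mu$ before $\tau(x)$, and $D^x_{\tau(x)}=\xi^x_{\tau(x)}\ge0$. Therefore $D^x\ge0$. By \eqref{eq:first} and \eqref{eq:aggregate},
\[
 \frac{(x-f_t)_+}{\Phi(f_t)}=(1-\alpha_t)\frac{X^x_t}{m_t}+\frac{D^x_t}{(v_t+c_t)m_t}.
\]
The last term is non-negative and has $\nu_0$-integral $\alpha_t$. The distance in iii) is thus at most $2\alpha_t$, and \eqref{eq:alpha} applies.
\end{proof}

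\section{Equilibrium analysis}\label{sec:analysis}

\subsection{The last players in the $N$-player game}

We measure time in units of $N\eta/\kappa$. This replaces $\eta$ by $\kappa/N$ and $\lambda$ by $N\lambda\eta/\kappa$. In the new units $\omega=N$, and the parameter $\rho$ and the horizon become
\[
 \rho_N=\frac{N\sqrt{\lambda\eta}}{\kappa},\qquad H_N=\frac{\kappa T}{N\eta}.
\]
We use the new units for the $N$-player game from now on.

\begin{ass}\label{ass:N}
The initial positions $x_1,\dots,x_N$ are drawn independently from a fixed law $\nu$ on $(0,\infty)$ and are revealed before trading starts. The parameters $\eta,\kappa,\lambda,T$ are deterministic and may depend on $N$, and $H_N\to H\in(0,\infty]$.
\end{ass}

Two natural scalings satisfy this assumption together with $\rho_N\to\infty$. In the first, $\eta,\kappa,\lambda>0$ are fixed and $T/N$ has a limit in $(0,\infty]$. In the second, $\kappa,\lambda,T>0$ are fixed and $\eta$ is proportional to $1/N$, so that a player's instantaneous impact scales like her permanent impact.

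Let $x_{(1)}\ge\dots\ge x_{(N)}$ be the ordered positions, let $\tau^N_k=\tau(x_{(k)})$, and let $K^N_t=Nq_t$ be the number of active players. The largest seller stays until the deadline. We write $K^N\Rightarrow K^\gamma$ if the remaining jump times converge, that is, if for every $l\geq 2$
\[
 (\tau^N_2,\dots,\tau^N_l)\longrightarrow(S_2\wedge H,\dots,S_l\wedge H)\qquad\text{in law.}
\]

\begin{theorem}\label{thm:domain}
Let Assumption \ref{ass:N} hold, let $\rho_N\to\infty$, and let $\gamma\in\bR$. Then $K^N\Rightarrow K^\gamma$ if and only if $\nu\in\cD(\gamma)$.
\end{theorem}

We first specialize Section \ref{sec:equation}. With $x_{(N+1)}=0$, put
\[
 W^N(y)=N\Phi(y)=\sum_j(x_j-y)_+,\qquad W^N_k=W^N(x_{(k+1)})=\sum_{j=1}^kj\big(x_{(j)}-x_{(j+1)}\big),
\]
and $S^N_k=\sigma(x_{(k)})/N$. If $x_{(k)}=x_{(1)}$, then $S^N_k=\infty$. Otherwise, since $W^N$ has slope $-j$ between $x_{(j+1)}$ and $x_{(j)}$,
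\begin{equation}\label{eq:SN}
 S^N_k=2\int_0^{x_{(k)}}\frac{dy}{W^N(y)}=\sum_{j=k}^N\Delta^N_j,\qquad \Delta^N_j=\frac2j\log\frac{W^N_j}{W^N_{j-1}} .
\end{equation}
Conversely, the $\Delta^N_j$ determine the spacings up to a common factor, through
\begin{equation}\label{eq:invert}
 W^N_{j-1}=W^N_je^{-j\Delta^N_j/2},\qquad x_{(j)}-x_{(j+1)}=\frac{W^N_j-W^N_{j-1}}j .
\end{equation}
Let $t<H_N$. By Theorem \ref{thm:clock}, $S^N_k=\Lambda_{\tau^N_k}$ if $\tau^N_k\le t$, and $S^N_k>\Lambda_t$ otherwise. With \eqref{eq:clockbound} this gives
\begin{equation}\label{eq:error}
 \max_k\big|\tau^N_k\wedge t-S^N_k\wedge t\big|\le\sup_{s\le t}|\Lambda_s-s|\le\frac{1+t}{2\rho_N}+\int_0^t\Big(1\wedge\frac{K^N_s}{2\rho_N}\Big)\,ds .
\end{equation}
Our statements concern laws only, so we may realize the order statistics for all $N$ on one probability space as
\[
 x_{(j)}=U(\Gamma_{N+1}/\Gamma_j),\qquad j\le N .
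\]

\begin{proof}[Proof of Theorem \ref{thm:domain}]
In Steps 1--3 we assume $\nu\in\cD(\gamma)$ and argue almost surely.

\smallskip
\emph{Step 1: the largest positions.} Since $\Gamma_{N+1}/N\to1$ and \eqref{eq:doa} holds locally uniformly, $(x_{(j)}-U(N))/A(N)\to z_j$. Hence
\begin{equation}\label{eq:Delta}
 \Delta^N_j\to\Delta_j\qquad\text{for each }j\ge2 .
\end{equation}

\emph{Step 2: the other positions.} We claim that
\begin{equation}\label{eq:tight}
 \lim_{k\to\infty}\limsup_{N\to\infty}S^N_k=0 .
\end{equation}
If $\gamma\ge1$, then $U$ is regularly varying with index $\gamma$, and the claim follows from
\[
 S^N_k\le\frac{2x_{(k)}}{x_{(1)}-x_{(k)}}\longrightarrow\frac2{(\Gamma_k/\Gamma_1)^\gamma-1}.
\]
Let $\gamma<1$. Write $\Phi_\nu,\sigma_\nu$ for the functions $\Phi,\sigma$ built from $\nu$, and $\bar F(z)=\nu((z,\infty))$. By the law of large numbers there is a finite random integer $L\ge1$ such that
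\[
 \frac N{2j}\le\frac{\Gamma_{N+1}}{\Gamma_j}\le\frac{2N}j\qquad\text{whenever }L\le j\le N .
\]
Let $N>4L$ and $z<U(N/(4L))$. Then $N\bar F(z)>4L$, so $j=\lceil N\bar F(z)/4\rceil$ satisfies $L\le j<N\bar F(z)/2$. It follows that $\Gamma_{N+1}/\Gamma_j>1/\bar F(z)$, that is, $x_{(j)}>z$. Thus at least $N\bar F(z)/4$ positions exceed $z$. Integrating over $z$ gives
\[
 W^N(y)\ge\frac N4\Big(\Phi_\nu(y)-\Phi_\nu\big(U(N/(4L))\big)\Big),\qquad y\ge0 .
\]
By Lemma \ref{lem:evt}, $\Phi_\nu\circ U$ is regularly varying with negative index. So for every sufficiently large $k\ge L$, and then for all large $N$,
\[
 \Phi_\nu\big(U(N/(4L))\big)\le\tfrac12\Phi_\nu\big(U(2N/k)\big).
\]
Since $x_{(k)}\le U(2N/k)$, we obtain $W^N\ge N\Phi_\nu/8$ on $[0,x_{(k)}]$. By Lemma \ref{lem:evt} again,
\[
 \limsup_{N\to\infty}S^N_k\le\lim_{N\to\infty}\frac8N\sigma_\nu\big(U(2N/k)\big)=\frac{32(1-\gamma)}k .
\]
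This proves \eqref{eq:tight}. Together with \eqref{eq:Delta} it shows that $S_k<\infty$ and $S^N_k\to S_k$ for every $k\ge2$. Since no $\cD(\gamma)$ is empty, the series in \eqref{eq:limit} converge for every $\gamma$, and $S_k\downarrow0$.

\smallskip
\emph{Step 3: the clock.} Fix $s\in(0,H)$. The lower bound in \eqref{eq:clockbound} gives $\Lambda_s\ge s/2$ for large $N$. Then $K^N_s\le\#\{k:S^N_k>s/2\}$, which is bounded in $N$ by \eqref{eq:tight}. By dominated convergence the right-hand side of \eqref{eq:error} tends to zero for each $t<H$. Hence $\tau^N_k\to S_k\wedge H$.

\smallskip
\emph{Step 4: the converse.} Assume $K^N\Rightarrow K^\gamma$. Since $S_k\to0$, the sequence $(K^N_s)_N$ is tight for each $s\in(0,H)$. Fix $t\in(0,H)$. The right-hand side of \eqref{eq:error} then tends to zero in $L^1$. Hence $(S^N_k\wedge t)_{k\ge2}$ converges to $(S_k\wedge t)_{k\ge2}$ in finite-dimensional distributions.

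For $u>0$ define
\[
 R^N_k(u)=\frac{x_{(\lceil uk\rceil)}-x_{(k)}}{x_{(k)}-x_{(2k)}},\qquad \chi(u)=-\frac{\psi_\gamma(1/u)}{\psi_\gamma(1/2)} .
\]
Let $i=\min\{\lceil uk\rceil,k\}$ and $l=\max\{\lceil uk\rceil,2k\}$, with $k$ so large that $i\ge2$. On the event $\{S^N_i<t,\ S^N_k>S^N_{2k}\}$, the ratio $R^N_k(u)$ is well defined, and by \eqref{eq:invert} it is a continuous function of $(S^N_i,\dots,S^N_l)$. The same function of $(S_i,\dots,S_l)$ equals $(z_{\lceil uk\rceil}-z_k)/(z_k-z_{2k})$, which tends to $\chi(u)$ almost surely as $k\to\infty$. Since $\bP(S_i<t)\to1$, the portmanteau theorem gives
\begin{equation}\label{eq:ratio}
 \lim_{k\to\infty}\liminf_{N\to\infty}\bP\big(R^N_k(u)\text{ is defined and }|R^N_k(u)-\chi(u)|<\varepsilon\big)=1,\qquad\varepsilon>0 .
\end{equation}

Now fix $u>0$ and $0<\varepsilon<u\wedge1$, and put $N=\lfloor nk\rfloor$. By \eqref{eq:ratio} and the law of large numbers we can choose $k$ such that, for all large real $n$, the inequalities
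\[
 \frac{\Gamma_{N+1}}{\Gamma_{\lceil(s+\varepsilon)k\rceil}}\le\frac ns\le\frac{\Gamma_{N+1}}{\Gamma_{\lceil(s-\varepsilon)k\rceil}},\qquad
 |R^N_k(s\pm\varepsilon)-\chi(s\pm\varepsilon)|<\varepsilon,\qquad s\in\{1,2,u\},
\]
hold simultaneously with positive probability. On this event the monotonicity of $U$ yields
\[
 \chi(s+\varepsilon)-\varepsilon\le\frac{U(n/s)-x_{(k)}}{x_{(k)}-x_{(2k)}}\le\chi(s-\varepsilon)+\varepsilon,\qquad s\in\{1,2,u\}.
\]
The random location and scale cancel in a ratio of differences. As $\chi$ is continuous with $\chi(1)=0$ and $\chi(2)=-1$, and $\varepsilon$ is arbitrary,
\[
 \lim_{n\to\infty}\frac{U(n/u)-U(n)}{U(n)-U(n/2)}=\chi(u).
\]
This is \eqref{eq:doa} with $A(n)=(U(n/2)-U(n))/\psi_\gamma(1/2)$.
\end{proof}

Our main result adds that the condition on the coefficients is sharp.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:N}, any two of the following statements imply the third.
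\begin{itemize}
\item[a)] $N\sqrt{\lambda\eta}/\kappa\to\infty$.
\item[b)] The law $\nu$ lies in the Gumbel domain of attraction.
\item[c)] $K^N\Rightarrow K^0$, the block-counting process of Kingman's coalescent.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:domain} it remains to derive a) from b) and c). We show that bounded $\rho_N$ would make a very early exit of the second largest seller too unlikely.

Suppose that $\rho_N\le\bar\rho$ along a subsequence, where $\bar\rho\in(0,\infty)$. Fix $t_0>0$ with $2t_0<H$ and an integer $k>\max\{1,1/t_0\}$. Let $N$ be a large member of the subsequence and consider the event $\{\tau^N_2<1/k\}$. On this event $K^N_{1/k}=1$, so Lemma \ref{lem:estimates} i) gives
\[
 w_{1/k}=\frac1{G(H_N-1/k)}\ge w_*:=\frac{\tanh(\bar\rho t_0)}{\bar\rho}.
\]
On $[\tau^N_{k+1},1/k]$ we have $K^N\le k$. Since $\rho_Nw\le1$, equation \eqref{eq:riccati} gives $\dot w\le kw$, and hence $w\ge w_*/e$, on this interval. There we also have $c_s\ge1/s\ge k$. With $C=2e/w_*$, the definition \eqref{eq:clock} of the clock yields
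\[
 \Delta^N_2+\dots+\Delta^N_k=\Lambda_{\tau^N_2}-\Lambda_{\tau^N_{k+1}}\le\frac C{k^2}.
\]
We let $N\to\infty$, using c) and \eqref{eq:Delta}, which requires only b). Bounding the joint density of $\Delta_2,\dots,\Delta_k$ by the product of their rates, we obtain
\begin{equation}\label{eq:small}
 \bP\Big(S_2<\frac1k\Big)\le\bP\Big(\sum_{j=2}^k\Delta_j\le\frac C{k^2}\Big)
 \le\frac{(C/k^2)^{k-1}}{(k-1)!}\prod_{j=2}^k\binom j2=k!\Big(\frac C{2k^2}\Big)^{k-1}\le\Big(\frac C{2k}\Big)^{k-1}.
\end{equation}

For a lower bound put $n=8k$. Since $\E[S_{n+1}]=2/n$, Markov's inequality gives $\bP(S_{n+1}<1/(2k))\ge1/2$. If in addition $\Delta_j\le4/n^2$ for $2\le j\le n$, then $S_2<1/k$. Using independence, $1-e^{-u}\ge u/3$ on $[0,2]$, and $n!\ge(n/e)^n$, we find
\[
 \bP\Big(S_2<\frac1k\Big)\ge\frac12\prod_{j=2}^n\frac{2j(j-1)}{3n^2}\ge\frac12e^{-3n}=\frac12e^{-24k}.
\]
This contradicts \eqref{eq:small} for large $k$.
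\end{proof}

\subsection{Market concentration}

Let $\pi^N_j(t)=X^{x_{(j)}}_t/(Nm_t)$ be the share of the remaining inventory held by the player with the $j$-th largest initial position. We set $\pi^N_j=0$ for $j>N$. The sum $\sum_j\pi^N_j(t)^2$ is the Herfindahl index of the holdings.

\begin{theorem}\label{thm:shares}
Let Assumption \ref{ass:N} hold, with $\rho_N\to\infty$ and $\nu\in\cD(0)$. For each $t\in(0,H)$, the vector $\pi^N(t)$ converges in law in $\ell^1$ to the ranked block frequencies of Kingman's coalescent at time $t$. Moreover,
\[
 \lim_{N\to\infty}\E\Big[\sum_j\pi^N_j(t)^2\Big]=1-e^{-t}.
\]
\end{theorem}

\begin{proof}
By Steps 1--3 above, almost surely $\Lambda_t\to t$ and $K^N_t=K^0_t$ for large $N$. By Lemma \ref{lem:estimates} iii) we may therefore replace $\pi^N_j(t)$ by
\[
 p^N_j=\frac{(x_{(j)}-f_t)_+}{W^N(f_t)} .
\]
If $K^0_t=1$, this vector eventually equals $(1,0,\dots)$.

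Let $k\ge2$. To any $k$ ordered positive numbers with a unique maximum, formula \eqref{eq:SN} with $N=k$ assigns $k-1$ increments. By \eqref{eq:invert}, the numbers divided by their sum are a continuous function $\Psi_k$ of these increments. On $\{K^N_t=k\}$ we apply this to the numbers $x_{(j)}-f_t$, $j\le k$. Their increments are $\Delta^N_2,\dots,\Delta^N_{k-1}$ and, by \eqref{eq:dropout},
\[
 2\int_{f_t}^{x_{(k)}}\frac{dy}{W^N(y)}=S^N_k-\Lambda_t .
\]
Hence $p^N\to\Psi_k(\Delta_2,\dots,\Delta_{k-1},S_k-t)$ almost surely on the event
\[
 \{K^0_t=k\}=\{S_{k+1}\le t<S_{k+1}+\Delta_k\}.
\]
Conditionally on this event, the argument of $\Psi_k$ has the law of $(\Delta_2,\dots,\Delta_k)$, by independence and lack of memory.

Now take $k$ independent standard exponential positions. By R\'enyi's representation \cite{R}, their weighted spacings $j(x_{(j)}-x_{(j+1)})$ are independent standard exponentials. As in Lemma \ref{lem:kingman}, their increments also have the law of $(\Delta_2,\dots,\Delta_k)$. Divided by their sum, these positions are uniform on the simplex. Thus $\Psi_k(\Delta_2,\dots,\Delta_k)$ is a ranked uniform point of the simplex, which proves the first claim.

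The expected Herfindahl index of such a point is $2/(k+1)=1-\varphi(k)$, where $\varphi(k)=(k-1)/(k+1)$. Since $\binom k2(\varphi(k-1)-\varphi(k))=-\varphi(k)$, we have $\E[\varphi(K^0_t)]=e^{-(t-s)}\E[\varphi(K^0_s)]$ for $0<s<t$. Letting $s\downarrow0$ gives $\E[\varphi(K^0_t)]=e^{-t}$. The second claim follows by bounded convergence.
\end{proof}

\subsection{The active fraction in the MFG}

We return to the original time unit, fix $\eta,\kappa,\lambda$, and write $q^T_t$ for the active fraction in the MFG with horizon $T$.

\begin{theorem}\label{thm:mfg}
Let $\nu_0$ be a law on $(0,\infty)$ with finite mean, and let $\gamma<1$.
\begin{itemize}
\item[i)] If $\lambda>0$, then $\nu_0\in\cD(\gamma)$ if and only if
\[
 \frac\kappa\eta\,t\,q^T_t\longrightarrow2-2\gamma\qquad\text{as $t\to\infty$, uniformly in $T>t$.}
\]
\item[ii)] If $\lambda=0$, then $\nu_0\in\cD(\gamma)$ if and only if
\[
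 \frac\kappa\eta\,t\,q^T_t\longrightarrow2-\gamma\qquad\text{as $t\to\infty$ and $T/t\to\infty$.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
After rescaling time we may assume $\omega=1$. Put $\beta=1-\gamma>0$ and $Q(s)=\nu_0\{x:\sigma(x)>s\}$. The function $Q$ is non-increasing and does not depend on $T$. By Theorem \ref{thm:clock},
\begin{equation}\label{eq:qQ}
 q^T_t=Q(\Lambda_t),\qquad t<T .
\end{equation}
By Lemma \ref{lem:evt}, $\nu_0\in\cD(\gamma)$ is equivalent to $sQ(s)\to2\beta$.

i) Each of the two conditions implies $\sup_{T>t}q^T_t\to0$. For the first one this follows from \eqref{eq:qQ} and $\Lambda_t\ge t-1/(2\rho)$. By \eqref{eq:clockbound}, each therefore implies $\Lambda_t/t\to1$ uniformly in $T>t$. The equivalence now follows from \eqref{eq:qQ} and the monotonicity of $Q$.

ii) Here $c_t=1/t$. With $\zeta_t=w_t/t$, equations \eqref{eq:clock} and \eqref{eq:riccati} read
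\begin{equation}\label{eq:zeta}
 \dot\Lambda_t=\frac2{1+\zeta_t},\qquad t\dot\zeta_t=-1+(tq^T_t-1)\zeta_t,\qquad\zeta_T=0 .
\end{equation}
For $b>0$ put $\ell_b=2b/(1+b)$. Then $\dot\Lambda-\ell_b$ has the same sign as $1/b-\zeta$. Assume first that $sQ(s)\to2\beta$.

\smallskip
\emph{Lower bound on the clock.} Let $0<b<\beta$ and choose $s_0>0$ with $Q(s)\ge2b/s$ for $s\ge s_0$. We claim that $\Lambda_t\ge\ell_bt-s_0$ for all $t<T$. If not, the mean value theorem provides a time at which
\[
 \Lambda_t<\ell_bt-s_0\qquad\text{and}\qquad\zeta_t>1/b .
\]
While both inequalities hold, $tq^T_t\ge tQ(\ell_bt)\ge1+b$, so $t\dot\zeta_t\ge b\zeta_t-1>0$, and also $\dot\Lambda_t<\ell_b$. Both inequalities therefore persist until $T$, which contradicts $\zeta_T=0$.

\smallskip
\emph{Upper bound on the clock.} Let $\beta<b'<b$ and choose $s_0>0$ with $Q(s)\le2b'/s$ for $s\ge s_0$. Suppose that $\Lambda_t>\ell_bt+s_0$. Then at some time $s=t_1\in(0,t]$ we have
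\[
 \Lambda_s>\ell_bs+s_0\qquad\text{and}\qquad\zeta_s<1/b .
\]
While both inequalities hold, $sq^T_s\le2b'/\ell_b\le1+b'$, so $s\dot\zeta_s\le-(1-b'/b)$, and also $\dot\Lambda_s>\ell_b$. Again both persist until $T$. Integration gives $0=\zeta_T\le1/b-(1-b'/b)\log(T/t_1)$, whence $T/t\le e^{1/(b-b')}$. Thus $\Lambda_t\le\ell_bt+s_0$ whenever $T/t>e^{1/(b-b')}$.

The two bounds show that $\Lambda_t/t\to\ell_\beta$ as $t\to\infty$ and $T/t\to\infty$. By \eqref{eq:qQ}, $tq^T_t\to2\beta/\ell_\beta=1+\beta=2-\gamma$.

\smallskip
\emph{The converse.} Assume that $tq^T_t\to1+\beta$. For $0<\varepsilon<\beta$ choose $M>1$ such that $|sq^T_s-1-\beta|\le\varepsilon$ for $M\le s\le T/M$. By \eqref{eq:riccati},
\[
 \zeta_t=\frac1t\int_t^T\exp\Big(-\int_t^uq^T_s\,ds\Big)\,du .
\]
For $M\le t\le u\le T/M$ the integrand lies between $(t/u)^{1+\beta+\varepsilon}$ and $(t/u)^{1+\beta-\varepsilon}$. As the integrand is non-increasing in $u$, the range $u>T/M$ contributes at most $(T/t)(Mt/T)^{1+\beta-\varepsilon}$ to $\zeta_t$, and this tends to zero. Hence $\zeta_t\to1/\beta$ as $t\to\infty$ and $T/t\to\infty$. Since $0\le\dot\Lambda\le2$, equation \eqref{eq:zeta} gives $\Lambda_t/t\to\ell_\beta$. Taking $T=t^2$ in \eqref{eq:qQ} and using the monotonicity of $Q$, we conclude that $sQ(s)\to\ell_\beta(1+\beta)=2\beta$.
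\end{proof}

\section{Examples}\label{sec:examples}

For exponential positions the coalescent is present for every $N$, and the error in calendar time can be bounded uniformly in $N$. Time is again measured in units of $N\eta/\kappa$.

\begin{proposition}
Let $N\ge2$ sellers have i.i.d.\ exponential positions. Then $S^N_N<\dots<S^N_2$ are distributed as the merger times of Kingman's coalescent started from $N$ blocks. If $\rho_N\ge1$ and $t<H_N$, then
\[
 \E\Big[\max_k\big|\tau^N_k\wedge t-S^N_k\wedge t\big|\Big]\le\frac{3+t+4\log(1+\rho_Nt)}{\rho_N}.
\]
\end{proposition}

\begin{proof}
The first claim was shown in the proof of Theorem \ref{thm:shares}. Let $M(s)=\E[\#\{k\ge2:S^N_k>s\}]$. The jump rates and Jensen's inequality give $\dot M\le-M^2/2$, so $M(s)\le2/s$. For $s\ge2/\rho_N$ the lower bound in \eqref{eq:clockbound} gives $\Lambda_s\ge s/4$, and hence $\E[K^N_s]\le1+8/s$. The claim follows by taking expectations in \eqref{eq:error} and splitting the integral at $2/\rho_N$.
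\end{proof}

In the MFG, the generalized Pareto laws $\bar F(y)=(1+\gamma y/b)_+^{-1/\gamma}$ with $b>0$ and $\gamma<1$ can be treated explicitly. Here $\gamma=0$ stands for the exponential law, which is used in the numerical examples of \cite{FHH}. Direct integration gives $\sigma=2(1-\gamma)(1/\bar F-1)$. Theorem \ref{thm:clock} then yields, for every $\lambda\ge0$,
\[
 q_t=\Big(1+\frac{\kappa\Lambda_t}{2(1-\gamma)\eta}\Big)^{-1},\qquad t<T .
\]
For $\lambda>0$ the clock satisfies $|\Lambda_t-t|\le(1+\omega t)/(2\rho)$ by \eqref{eq:clockbound}.

Finally, a single buyer can destroy the coalescent limit. Take $N-1$ sellers with independent standard exponential positions and one buyer with position $-1$. By Theorem \ref{thm:clock}, every seller with $x_j\ge y^*$ stays until the deadline, where $y^*$ solves $\sum_j(x_j-y^*)_+=1+y^*$. Fix $s>0$ and let $y=\log(N/(s\log N))$. By Chebyshev's inequality, the number of sellers above $y$ and their total excess over $y$ are both $(s+o(1))\log N$ in probability, while $1+y\sim\log N$. Taking $s$ on either side of $1$ shows that $(1+o(1))\log N$ sellers lie above $y^*$. They do not leave early, whatever the coefficients and the horizon.

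\section{Conclusion and outlook}\label{sec:conclusion}

We expressed the drop-out times in liquidation games with constant coefficients through the initial distribution and a single clock. For sellers with i.i.d.\ positions in the Gumbel domain, and horizons of order at least $N\eta/\kappa$, the number of active players converges to the block count of Kingman's coalescent exactly when $N\sqrt{\lambda\eta}/\kappa\to\infty$. The results concern participation and relative holdings. For risk-averse players the absolute holdings at late times are small, since $m_t\le m_0e^{-\rho t}$ by Lemma \ref{lem:estimates} i).

Some questions remain. We have not identified the limit of the drop-out times when $\rho_N$ stays bounded. We have also not treated time-dependent coefficients, for which we expect a coalescent with varying population size $N\eta_t/\kappa_t$. It would be of interest to know whether the entry times in \cite{FHH2} obey similar laws.

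\appendix
\section{Appendix}

\begin{lemma}\label{lem:evt}
Let $\nu$ be a law on $(0,\infty)$ with finite mean, and let $\gamma<1$. Define $U$, $\Phi$ and $\sigma$ from $\nu$, and put $Q(s)=\nu\{x:\sigma(x)>s\}$. The following are equivalent:
\[
 \text{\rm a) }\ \nu\in\cD(\gamma),\qquad
 \text{\rm b) }\ \lim_{n\to\infty}\frac{\sigma(U(n))}n=2(1-\gamma),\qquad
 \text{\rm c) }\ \lim_{s\to\infty}sQ(s)=2(1-\gamma).
\]
If they hold, then $\Phi\circ U$ is regularly varying with index $\gamma-1$.
\end{lemma}

\begin{proof}
Let $g:[0,\infty)\to[0,y^*)$ be the inverse of $\sigma$, so that $Q(s)=\nu((g(s),\infty))$. Then $Q(s)\le1/n$ if and only if $\sigma(U(n))\le s$. The monotone functions $1/Q$ and $\sigma\circ U$ are thus generalized inverses of each other, and b) is equivalent to c).

Assume a). For $z\ge0$ put
\[
 \phi_n(z)=\frac n{A(n)}\Phi\big(U(n)+A(n)z\big)=\int_1^\infty\Big(\frac{U(nu)-U(n)}{A(n)}-z\Big)_+\frac{du}{u^2}.
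\]
By \eqref{eq:potter} with $\gamma'<1$ and dominated convergence,
\[
 \phi_n(z)\longrightarrow\phi(z)=\int_1^\infty(\psi_\gamma(u)-z)_+\,\frac{du}{u^2}.
\]
The convergence is locally uniform because the $\phi_n$ are monotone and $\phi$ is continuous. Integration by parts gives $\phi(\psi_\gamma(u))=u^{\gamma-1}/(1-\gamma)$ for $u\ge1$. The case $z=0$ shows that $\Phi(U(n))\sim A(n)/((1-\gamma)n)$. This proves the regular variation, and also that $\sigma(U(n))$ is finite. Moreover,
\[
 \frac{\sigma(U(2n))-\sigma(U(n))}n=2\int_0^{(U(2n)-U(n))/A(n)}\frac{dz}{\phi_n(z)}\longrightarrow2\int_0^{\psi_\gamma(2)}\frac{dz}{\phi(z)}=2(1-\gamma).
\]
Summing these increments along $n/2,n/4,\dots$ gives b).

Assume b) and c). Since $\dot g=\Phi(g)/2$, the function $\log\dot g$ has derivative $-Q/2$. By c), $\dot g(su)/\dot g(s)\to u^{\gamma-1}$ as $s\to\infty$, locally uniformly in $u>0$. Consequently
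\[
 \frac{g(su)-g(s)}{s\dot g(s)}\longrightarrow\psi_\gamma(u)\qquad\text{locally uniformly.}
\]
By b), $U(n)=g(s_n)$ with $s_n=\sigma(U(n))\to\infty$ and $s_{nu}/s_n\to u$. Hence \eqref{eq:doa} holds with $A(n)=s_n\dot g(s_n)$.
\end{proof}

\end{document}
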